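# A short proof of the oracle inequalities for weighted density estimators with biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequalities of Comte and Rebafka for adaptive density estimation from biased data are derived from one deviation bound, which is proved here from Markov's inequality. The global kernel bound and the projection bound are obtained under weaker assumptions. The pointwise bound is shown to be false for bandwidths of smaller order than $\log n/n$, and is proved from that order on.

**Keywords.** Adaptive density estimation. Biased data. Bandwidth selection. Oracle inequalities.

## 1. Introduction

A detector that records only the first of a random number of photons distorts the law of their arrival times. In this and other biased sampling schemes, the observations have distribution function $G=H\circ F$ with $H$ known, and the density $f$ of $F$ is to be estimated.

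Comte and Rebafka (2015), hereafter CR, correct the bias by weighting each observation according to its rank. Their main results are oracle inequalities for kernel estimators with pointwise and global bandwidth selection (their Theorems 4.1 and 4.2). Each proof splits the selection criterion into five terms. These are handled with the Dvoretzky–Kiefer–Wolfowitz inequality together with Bernstein's or Talagrand's inequality. The proof for projection estimators (their Theorem 4.3) is sketched, and also needs an empirical process bound from Brunel and Comte (2005).

For unbiased data, the proofs we know rest on comparable tools. Goldenshluger and Lepski (2011) use uniform bounds on norms of empirical processes, and Lacour and Massart (2015) use Talagrand's inequality. For other selection rules, Lerasle et al. (2015) and Lacour et al. (2016) use concentration of $U$-statistics.

We prove the three theorems together without importing any concentration result. There are two steps.

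1. For partial sums $T_k$ in a Hilbert space, the usual exponential moment computation applies directly to $(\rho^2+\|T_k\|^2)^{1/2}$. The resulting bound replaces all four tools used by CR.
2. Using ranks multiplies each ideal weight by a factor close to one. Applying the same bound to the summands and to their absolute values therefore controls the rank-weighted estimator.

A union bound and a deterministic comparison then finish the proof. Neither of CR's summability conditions on the bandwidths is needed.

Two points in CR's statements have to be corrected, and we show that both corrections are necessary. The pointwise theorem is false as printed: it needs a lower bound on the bandwidths, which its original proof uses but its assumptions do not provide. The leading constant of the global theorem is called numerical, but it must depend on the kernel, as it does in the original proof. These remarks concern the preprint of January 9, 2015. We have not compared it with the journal version.

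Several ideas are borrowed. The comparison of bandwidths is due to Goldenshluger and Lepski (2011), and the comparison with ideal weights to CR. Working on one event, with a crude bound outside it, follows Lacour and Massart (2015). Up to constants, the statement of our deviation bound is a known consequence of Talagrand's inequality (Klein and Rio, 2005); see Janz (2026) for a martingale version. Our proof of it combines the use of a smooth function of the norm (Pinelis, 1994) with the pathwise reduction to a scalar martingale, which Rakhlin and Sridharan (2015) obtain by gradient descent.

Sections 2 and 3 recall the model and the estimators. The results are stated in Section 4 and proved in Section 5.

## 2. Model and assumptions

**2.1. Notations.** We write $\|\cdot\|_p$ for the $\mathbb L^p$ norm, $*$ for convolution and dots for derivatives. Young's inequality is used in the form $\|s*t\|_p\le\|s\|_1\|t\|_p$. A kernel is a function $K\in\mathbb L^1\cap\mathbb L^2$ with $\int K=1$, so that $\|K\|_1\ge1$. Set $K_h=h^{-1}K(\cdot/h)$ and $f_h=K_h*f$.

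**2.2. Model and assumptions.** Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d. with distribution function $G=H\circ F$. As in CR, $H$ is an increasing, twice differentiable bijection of $[0,1]$, and throughout
$$\dot H\ge a>0,\qquad |\ddot H|\le b .$$
Since $\dot H$ takes the value $1$, we have $a\le1$ and $\dot H\le1+b$. The weight function $w=1/(\dot H\circ H^{-1})$ thus satisfies $1/(1+b)\le w\le1/a$ and $|\dot w|\le b/a^3$. Hence
$$|w(s)-w(t)|\le\gamma\,|s-t|\,w(t),\qquad \gamma=b(1+b)/a^3. \tag{1}$$

Let $\hat G_n$ be the empirical distribution function. The ideal and empirical weights are $W_i=w(G(Z_i))$ and $\hat W_i=w(\hat G_n(Z_i))$. As $Z_1$ has density $f/(w\circ G)$,
$$\mathbb E[W_1\psi(Z_1)]=\int\psi f,\qquad \mathbb E[W_1^2\psi^2(Z_1)]\le\frac1a\int\psi^2f \tag{2}$$
whenever the integrals exist. Since $G(Z_1)$ is uniform, it follows that $1\le\mathbb E W_1^2=\|w\|_2^2\le1/a$.

## 3. Adaptive density estimators

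The estimators and selection rules below are those marked with the superscript $(2)$ in CR.

**3.1. Bandwidth selection.** Let $\mathcal H\subset[1/n,1]$ be a nonempty set of at most $n$ bandwidths. Define
$$\hat f_h=\frac1n\sum_{i=1}^n\hat W_iK_h(\cdot-Z_i),\qquad \hat f_{h,h'}=K_{h'}*\hat f_h=\hat f_{h',h}.$$
Given a seminorm $\|\cdot\|$ and a penalty $U$, put
$$A(h)=\max_{h'\in\mathcal H}\Big(\|\hat f_{h,h'}-\hat f_{h'}\|^2-U(h')\Big)_+,\qquad \hat h\in\arg\min_{h\in\mathcal H}\{A(h)+U(h)\}. \tag{3}$$
The *pointwise rule* at $x_0$ uses $\|t\|=|t(x_0)|$ and $U=V_0$. The *global rule* uses $\|t\|=\|t\|_2$ and $U=V$. The penalties are
$$V_0(h)=\kappa_0\frac{\|f\|_\infty\|K\|_1^2\|K\|_2^2\log n}{anh},\qquad V(h)=\kappa_1\frac{\|K\|_1^2\|K\|_2^2}{anh}.$$

**3.2. Model selection.** Rescale the estimation interval to $I=[0,1]$. Let $\varphi_0,\dots,\varphi_{2m}$ be the orthonormal trigonometric basis of the space $S_m$ of trigonometric polynomials of degree at most $m$ on $I$, extended by zero. Write $D_m=2m+1$, and let $f_m$ be the projection of $f\mathbb 1_I$ on $S_m$. Define
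$$\hat f_m=\sum_{j=0}^{2m}\Big(\frac1n\sum_{i=1}^n\hat W_i\varphi_j(Z_i)\Big)\varphi_j,\qquad \mathrm{pen}(m)=\kappa_2\|w\|_2^2\frac{D_m}n .$$
The index $\hat m$ minimizes $-\|\hat f_m\|_2^2+\mathrm{pen}(m)$ over a nonempty set $\mathcal M_n\subset\{0,\dots,n\}$.

## 4. Theoretical results on the estimators

**4.1. Study of a single weighted estimator.** Set
$$x=5\log n,\qquad \delta=11\gamma\sqrt{x/n}.$$
Choose $n_0=n_0(a,b)\ge2$ such that $x\le a\sqrt n/100$ and $\delta\le1/50$ for all $n\ge n_0$.

**Proposition 4.1.** *Let $\tau$ be Lebesgue measure on $\mathbb R$ or on $I$, or a Dirac mass, and let $\|\cdot\|$ be the norm of $\mathbb L^2(\tau)$. Let $z\mapsto\psi_z\in\mathbb L^2(\tau)$ be measurable. Suppose that $X_i=W_i\psi_{Z_i}$ satisfies, for some $M>0$ and $\sigma,v\ge0$,*
$$\|X_1\|\le M,\qquad \mathbb E\|X_1\|^2\le\sigma^2,\qquad \mathbb E\langle|X_1|,|u|\rangle^2\le v\|u\|^2\quad\text{for all }u.$$
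*Put*
$$r=\frac{2\sigma}{\sqrt n}+3\sqrt{\frac{vx}n}+\frac{5Mx}n. \tag{4}$$
*Then for $n\ge n_0$, with probability at least $1-2n^{-4}$,*
$$\Big\|\frac1n\sum_{i=1}^n\hat W_i\psi_{Z_i}-\int\psi_zf(z)\,\mathrm dz\Big\|\le1.02\,r+\delta\,\big\|\mathbb E|X_1|\big\|. \tag{5}$$
*If $M\le\sigma/a$, the right-hand side is at most*
$$2.1\,\sigma/\sqrt n+(4+11\gamma)\sqrt{vx/n}. \tag{6}$$

**4.2. Adaptive pointwise kernel estimation.** For $\beta,\Lambda>0$ and $\ell=\lfloor\beta\rfloor$, consider the following assumptions.

(H1) $f$ is bounded and $|f^{(\ell)}(s)-f^{(\ell)}(t)|\le\Lambda|s-t|^{\beta-\ell}$ for all $s,t$.

(H2) $K$ is bounded, $\int|u|^\beta|K(u)|\,\mathrm du<\infty$, and $\int u^kK(u)\,\mathrm du=0$ for $1\le k\le\ell$.

Taylor's formula then gives $\|f-f_h\|_\infty\le C_1h^\beta$, with $C_1=(\Lambda/\ell!)\int|u|^\beta|K(u)|\,\mathrm du$. Put $\theta_0=\|K\|_\infty^2/(a\|f\|_\infty\|K\|_2^2)$.

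**Theorem 4.1.** *Assume (H1), (H2) and, for some $\theta>0$,*
$$\min\mathcal H\ge\theta\,\frac{\log n}n. \tag{7}$$
*If $\kappa_0\ge10^4(1+\theta_0/\theta)$, the pointwise rule satisfies*
$$\mathbb E\big(\hat f_{\hat h}(x_0)-f(x_0)\big)^2\le\min_{h\in\mathcal H}\big\{48\|K\|_1^2C_1^2h^{2\beta}+27V_0(h)\big\}+C\frac{\log n}n,$$
*where $C$ depends only on $a,b,\|f\|_\infty,\|K\|_1,\|K\|_\infty$.*

For $\theta=\theta_0$ the requirement on $\kappa_0$ is numerical; we have not optimized it. CR's collections (C1) and (C3) satisfy (7) with this $\theta$ for all large $n$. If $K$ is supported in $[-1,1]$, the proof uses the Hölder condition only within distance $2\max\mathcal H$ of $x_0$.

CR use a condition of the form (7) to bound their term $D_4$. Their assumption (H3), however, only adds $\sum_{h\in\mathcal H}(nh)^{-1}\le S$ to the setting of Section 3.1. The next result shows that this is not enough, and that the order in (7) is sharp.

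**Proposition 4.2.** *Let $H(u)=u$, $a=1$, $K=\mathbb 1_{[-1/2,1/2]}$ and $x_0=0$. Let $f\le1$ be a Lipschitz density equal to $1$ near $0$. Take $\mathcal H=\{\lambda_n/n,\,n^{-1/2}\}$ with $1\le\lambda_n=o(\log n)$. For every fixed $\kappa_0>0$, the risk of the pointwise rule is at least $n^{-o(1)}$.*

This example meets CR's assumptions with $\beta=1/2$ and $S=2$, and their bound would give $O(n^{-1/2}\log n)$.

Any collection can be repaired once $h_*=\theta\log n/n\le1$: raise every smaller bandwidth to $h_*$. The number $V_0(h_*)$ does not depend on $n$, and for $h<h_*$,
$$h_*^{2\beta}+V_0(h_*)\le\big(1+1/V_0(h_*)\big)V_0(h).$$
The repaired rule therefore satisfies CR's inequality (25), with the infimum taken over the original collection.

**4.3. Adaptive global kernel estimator.**

**Theorem 4.2.** *If $f$ is bounded and $\kappa_1\ge40$, the global rule satisfies*
$$\mathbb E\|\hat f_{\hat h}-f\|_2^2\le\min_{h\in\mathcal H}\big\{48\|K\|_1^2\|f-f_h\|_2^2+27V(h)\big\}+C\frac{\log n}n,$$
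*where $C$ depends only on $a,b,\|f\|_\infty,\|K\|_1,\|K\|_2$.*

This is CR's Theorem 4.2 without (H2) and without their summability conditions (24) and (26). The factor $\|K\|_1^2$ equals one for nonnegative kernels, and it also appears in their proof, at their equation (50). It cannot be replaced by an absolute constant.

**Proposition 4.3.** *Let $H(u)=u$, $\mathcal H=\{1/2,1\}$ and $N\ge1$. There are a bounded density $f$ and a kernel $K$, satisfying (H2) for every $\beta$, such that for every fixed $\kappa_1$,*
$$\liminf_{n\to\infty}\mathbb E\|\hat f_{\hat h}-f\|_2^2\ge N^2\min_{h\in\mathcal H}\|f-f_h\|_2^2>0 .$$

**4.4. Projection estimators.**

**Theorem 4.3.** *If $f$ is bounded on $I$ and $\kappa_2\ge160$, then*
$$\mathbb E\|\hat f_{\hat m}-f\mathbb 1_I\|_2^2\le7\min_{m\in\mathcal M_n}\big\{\|f\mathbb 1_I-f_m\|_2^2+\mathrm{pen}(m)\big\}+C\frac{\log n}n,$$
*where $C$ depends only on $a$, $b$ and $\sup_If$.*

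CR require $\max\mathcal M_n=O(\sqrt n)$ and obtain the remainder $\log^2(n)/n$.

## 5. Appendix

The proof of the kernel theorems consists of Sections 5.1 and 5.2 and the self-contained Lemma 5.1 in Section 5.6. The letter $C$ denotes constants with the dependence allowed in the theorem at hand.

### 5.1. Proof of Proposition 4.1

Fix $i$, and let $Z'$ have distribution function $G$ and be independent of the sample. In $\hat G_n(Z_i)$, replace the $i$-th indicator by $\mathbb 1\{Z'\le Z_i\}$. This changes the value by at most $1/n$. Given $Z_i$, the result is an average of $n$ i.i.d. Bernoulli variables with mean $G(Z_i)$. By Lemma 5.1 with $M=\sigma=v=1$, and since $1\le x\le n$,
$$|\hat G_n(Z_i)-G(Z_i)|\le11\sqrt{x/n}$$
with probability at least $1-n^{-5}$. By (1), this implies $|\hat W_i-W_i|\le\delta W_i$.

Apply Lemma 5.1 also to $(X_i)$ and to $(|X_i|)$. Both satisfy its assumptions with the given $M,\sigma,v$. All $n+2$ bounds hold together with probability at least $1-2n^{-4}$. By (2), $\int\psi_zf(z)\,\mathrm dz=\mathbb EX_1$, so the left-hand side of (5) is then at most
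$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|+\delta\Big\|\frac1n\sum_i|X_i|\Big\|\le r+\delta\big(r+\big\|\mathbb E|X_1|\big\|\big).$$
This proves (5).

If $M\le\sigma/a$, then $5Mx/n\le0.05\,\sigma/\sqrt n$. Moreover, $u=\mathbb E|X_1|$ satisfies $\|u\|^2=\mathbb E\langle|X_1|,u\rangle\le\sqrt v\,\|u\|$, so $\|u\|\le\sqrt v$. This gives (6). □

### 5.2. Proof of Theorems 4.1 and 4.2

We always have $\|\hat f_{\hat h}\|_2^2\le n\|K\|_2^2/a^2$ and $\|f\|_2^2\le\|f\|_\infty$, and in the pointwise case $|\hat f_{\hat h}(x_0)|\le n\|K\|_\infty/a$. So the squared loss is at most $Cn^2$. The remainder term thus covers both the case $n<n_0$ and any event of probability at most $4n^{-3}$.

Let $n\ge n_0$ and fix $h\in\mathcal H$. We claim that, with probability at least $1-4n^{-3}$, for all $h'\in\mathcal H$,
$$\max\big\{\|\hat f_{h'}-f_{h'}\|,\ \|\hat f_{h,h'}-K_{h'}*f_h\|\big\}\le\tfrac13\sqrt{U(h')}+\eta,\qquad \eta=C\sqrt{\frac{\log n}n}. \tag{8}$$
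To prove this, apply Proposition 4.1 to $\psi_z=L(\cdot-z)$, where $L$ is one of the at most $2n$ functions $K_{h'}$ and $K_h*K_{h'}$. Each satisfies $\|L\|_p\le\|K\|_1\|K_{h'}\|_p$.

*Global rule.* Let $\tau$ be Lebesgue measure. As $\|X_1\|=W_1\|L\|_2$, we may take $\sigma^2=nV(h')/\kappa_1$ and $M=\sigma/a$. By (2) and Young's inequality,
$$\mathbb E\langle|X_1|,|u|\rangle^2\le a^{-1}\|f\|_\infty\|L\|_1^2\|u\|_2^2,$$
so we may take $v=\|f\|_\infty\|K\|_1^4/a$. Since $2.1/\sqrt{40}<1/3$, (6) gives (8).

*Pointwise rule.* Let $\tau$ be the Dirac mass at $x_0$. By (2), $\|\mathbb E|X_1|\|\le\|f\|_\infty\|K\|_1^2$, and we may take
$$\sigma^2=v=\frac{\|f\|_\infty\|K\|_1^2\|K\|_2^2}{ah'},\qquad M=\frac{\|K\|_1\|K\|_\infty}{ah'}.$$
Then $vx/n=5V_0(h')/\kappa_0$, and $M^2x/(nv)\le5\theta_0/\theta$ by (7). Therefore
$$r^2\le25\Big(1+\sqrt{5\theta_0/\theta}\Big)^2\frac{vx}n\le750\Big(1+\frac{\theta_0}\theta\Big)\frac{V_0(h')}{\kappa_0}\le0.075\,V_0(h'),$$
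and (5) gives (8).

*Conclusion for both rules.* Put $B=\|K\|_1\|f-f_h\|_p$, with $p=2$ for the global rule and $p=\infty$ for the pointwise rule. It bounds both $\|f_h-f\|$ and $\|K_{h'}*f_h-f_{h'}\|$. Under (8),
$$\|\hat f_{h,h'}-\hat f_{h'}\|^2\le\Big(\tfrac23\sqrt{U(h')}+B+2\eta\Big)^2\le U(h')+2(B+2\eta)^2,$$
so $A(h)\le2(B+2\eta)^2$. Comparing through $\hat f_{h,\hat h}=\hat f_{\hat h,h}$ and using (3),
$$\|\hat f_{\hat h}-\hat f_h\|^2\le2\big(A(h)+U(\hat h)\big)+2\big(A(\hat h)+U(h)\big)\le4\big(A(h)+U(h)\big).$$
Also $\|\hat f_h-f\|\le\frac13\sqrt{U(h)}+\eta+B$ by (8). Hence
$$\|\hat f_{\hat h}-f\|^2\le\big(4B+3\sqrt{U(h)}+7\eta\big)^2\le48B^2+27U(h)+147\eta^2 .$$
Take expectations and minimize over $h$, using $B\le\|K\|_1C_1h^\beta$ in the pointwise case. □

### 5.3. Proof of Theorem 4.3

All norms are taken in $\mathbb L^2(I)$. Since $\|\hat f_m\|^2\le D_m/a^2\le3n/a^2$, we may again assume $n\ge n_0$ and discard an event of probability $4n^{-3}$. Put $e_m=\|\hat f_m-f_m\|$ and $p_m=\sqrt{\mathrm{pen}(m)}$.

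The Fejér kernel
$$\Phi_m(t)=\frac1{D_m}\Big|\sum_{|j|\le m}\mathrm e^{2\pi\mathrm ijt}\Big|^2=\sum_{|j|\le2m}\Big(1-\frac{|j|}{D_m}\Big)\mathrm e^{2\pi\mathrm ijt}$$
satisfies $0\le\Phi_m\le D_m$ and $\int_I\Phi_m=1$, so $\|\Phi_m\|^2\le D_m$. Its coefficients exceed $1/2$ for $|j|\le m$. By Parseval's identity, $e_m$ is thus at most twice the left-hand side of (5) for $\psi_z=\Phi_m(\cdot-z)\mathbb 1_I(z)$.

Here we may take $\sigma^2=\|w\|_2^2D_m$, $M=\sigma/a$ and, by Young's inequality on the circle, $v=\sup_If/a$. Since $4.2/\sqrt{160}<1/3$, (6) shows that, with probability at least $1-4n^{-3}$,
$$e_m\le p_m/3+\eta\quad\text{for all }m\in\mathcal M_n,\qquad \eta=C\sqrt{\log n/n}.$$

Fix $m\in\mathcal M_n$ and put $B=\|f-f_m\|$. As the models are nested, the criterion compares estimators pairwise (see Birgé, 2001, for this link with Lepski's method).

- If $\hat m\le m$, then $\|\hat f_m-\hat f_{\hat m}\|^2=\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le p_m^2$. Thus $\|\hat f_{\hat m}-f\|\le p_m+e_m+B$.
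- If $\hat m>m$, then $p_{\hat m}^2\le p_m^2+\|\hat f_{\hat m}-\hat f_m\|^2$. Since $\hat f_m$ is the projection of $\hat f_{\hat m}$ on $S_m$, we have $\|\hat f_{\hat m}-\hat f_m\|\le\|\hat f_{\hat m}-f_m\|\le e_{\hat m}+B$. Thus $3(e_{\hat m}-\eta)\le p_m+e_{\hat m}+B$, while $\|\hat f_{\hat m}-f\|\le e_{\hat m}+B$.

In both cases $\|\hat f_{\hat m}-f\|\le\frac32(B+p_m+\eta)$. Square and take expectations. □

### 5.4. Proof of Proposition 4.2

Let $n$ be large, and write $\lambda=\lambda_n$, $\varepsilon=\lambda/n$ and $h=n^{-1/2}$. Put $t=\sqrt{V_0(\varepsilon)}=\sqrt{\kappa_0\log n/\lambda}$, which tends to infinity. Let $N=\lceil3\lambda t\rceil$ and $y=N/\lambda$, so that $N=o(\log n)$ and $y\sim3t$.

Let $E$ be the event that exactly $N$ observations lie in $[-\varepsilon/4,\varepsilon/4]$, no other lies in $[-\varepsilon,\varepsilon]$, and at most $4\sqrt n$ others lie in $[-h,h]$. Given the first two conditions, the last count has mean at most $2\sqrt n$. By Markov's inequality and $\binom nN\ge(n/N)^N$,
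$$\mathbb P(E)\ge\frac12\binom nN\Big(\frac\varepsilon2\Big)^N(1-2\varepsilon)^{n-N}\ge\frac12\mathrm e^{-\lambda(y\log(2y)+4)}=n^{-o(1)},$$
because $y\log(2y)+4=o(t^2)$.

On $E$ we have $\hat f_\varepsilon(0)=y$. Since $K_\varepsilon*K_\varepsilon(s)=\varepsilon^{-1}(1-|s|/\varepsilon)_+$, we also have $\hat f_{\varepsilon,\varepsilon}(0)\in[3y/4,y]$. The functions $K_h$, $K_h*K_h$ and $K_h*K_\varepsilon$ take values in $[0,1/h]$ and vanish outside $[-h,h]$. So the three corresponding estimates at $0$ lie in $[0,5]$. As $y/4\le t$,
$$A(\varepsilon)+V_0(\varepsilon)\le25+t^2<(y-5)^2-t^2\le A(h).$$
Hence $\hat h=\varepsilon$ on $E$, and the squared loss there is $(y-1)^2\ge1$. □

### 5.5. Proof of Proposition 4.3

The density $\phi(t)=(1-\cos t)/(\pi t^2)$ has Fourier transform supported in $[-1,1]$. So
$$f(t)=\phi(t)+\tfrac12\phi(t)\cos(10t)+\tfrac1{2N^2}\phi(t)\cos(100t)$$
is a bounded density. Choose $K$ whose Fourier transform is real, even, smooth and compactly supported, and equals $1$ on $[0,6]\cup[99,101]$, $0$ on $[9,11]$ and $N+1$ on $[49,51]$. Then (H2) holds for every $\beta$.

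Convolution with $K_1$ multiplies the three terms of $f$ by $1,0,1$. Convolution with $K_{1/2}$ multiplies them by $1,1,N+1$. With $c=\|\phi\|_2^2/8$, the squared biases at $h=1$ and $h=1/2$ are therefore $c$ and $c/N^2$.

As $n\to\infty$, the penalties and the integrated variances vanish. So $A(1)\to c$ and $A(1/2)\to c(N+1)^2/N^2>c$ in probability. Thus $\mathbb P(\hat h=1)\to1$, and the lower limit of the risk is at least $c$. □

### 5.6. The deviation inequality

**Lemma 5.1.** *Let $X_1,\dots,X_n$ be i.i.d. in a separable real Hilbert space, and let $M>0$ and $\sigma,v\ge0$. Assume that $\|X_1\|\le M$, $\mathbb E\|X_1\|^2\le\sigma^2$ and $\mathbb E\langle X_1,u\rangle^2\le v\|u\|^2$ for all $u$. For any $x\ge1$, with $r$ given by (4),*
$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big\|>r\Big)\le\mathrm e^{-x}.$$

*Proof.* Put $\xi_k=X_k-\mathbb EX_k$ and $T_k=\xi_1+\dots+\xi_k$, with $T_0=0$. Let $\rho=\sigma\sqrt n+M$ and $R_k=(\rho^2+\|T_k\|^2)^{1/2}$. By concavity of the square root,
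$$R_k-R_{k-1}\le\frac{R_k^2-R_{k-1}^2}{2R_{k-1}}\le\alpha_k+\zeta_k,\qquad \alpha_k=\Big\langle\frac{T_{k-1}}{R_{k-1}},\xi_k\Big\rangle,\quad \zeta_k=\frac{\|\xi_k\|^2}{2\rho}.$$
Here $|\alpha_k|\le2M$ and $0\le\zeta_k\le2M$. Given $X_1,\dots,X_{k-1}$, the variable $\alpha_k$ has mean zero and variance at most $v$, and $\zeta_k$ has mean at most $\sigma^2/(2\rho)$.

Let $0<\lambda\le1/(4M)$. Since $\mathrm e^y\le1+y+y^2$ for $|y|\le1$, and $2\lambda\zeta_k\le1$,
$$\mathrm e^{\lambda(\alpha_k+\zeta_k)}\le1+\lambda\alpha_k+2\lambda\zeta_k+2\lambda^2\alpha_k^2 .$$
The conditional mean of the right-hand side is at most $\exp(\lambda\sigma^2/\rho+2\lambda^2v)$. Iterating from $R_0=\rho$ and using $n\sigma^2/\rho\le\sigma\sqrt n$ gives
$$\mathbb E\,\mathrm e^{\lambda R_n}\le\exp\big(\lambda(2\sigma\sqrt n+M)+2n\lambda^2v\big).$$
By Markov's inequality, with probability at least $1-\mathrm e^{-x}$,
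$$\|T_n\|\le R_n\le2\sigma\sqrt n+M+2n\lambda v+x/\lambda .$$
For $1/\lambda=4M+\sqrt{2nv/x}$, the right-hand side is at most $2\sigma\sqrt n+2\sqrt{2nvx}+5Mx\le nr$. □
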